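# Reconstruction of DAC Codeword Distribution for Equiprobable Binary Sources from Any Sub-Interval at Rates Other than $1/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Arithmetic Coding (DAC) at rate $R\in(0,1)$ maps an equiprobable binary source to a point of $[0,1]$, whose distribution $f$ is the Bernoulli convolution with parameter $2^{-R}$. At rates $1/2,1/3,\dots$, $f$ is a spline. At other rates it has been approximated by functions that are smooth between finitely many knots. This paper asks whether $f$ can really be smoother on one sub-interval than on another, and proves that it cannot unless $1/R$ is an integer. At every other rate, $f$ can be reconstructed from its restriction to any open sub-interval by a series of shifts with smooth, summable coefficients. Hence, at these rates, if $f$ is continuous, of a given Hölder or Sobolev class, or of bounded variation on one sub-interval, then it is so on the whole line. It follows that at these rates $f$ is of class $C^r$ on no sub-interval when $r>1/R-1$. For $0.88\le R<1$, we deduce that $f$ is monotone on no sub-interval.

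## I. Introduction

In Slepian-Wolf coding, a source is compressed for a decoder that already holds correlated side information [1]. Distributed Arithmetic Coding (DAC) performs this task by letting the symbol intervals of an arithmetic coder overlap [2]. The codeword is then no longer uniform on the unit interval, and its distribution is a basic tool in the analysis of the code [3], [5].

For equiprobable binary sources, this distribution $f$ was described in [3] by functional equations, which were solved at rate $R=0.5$. Three approximations were proposed in [4]. One of them, the polynomial approximation, has two steps. First, $f$ is expressed through its restriction to an interval adjacent to $0$, where it is a power of $u$ times a log-periodic factor $\Theta$. Then $\Theta$ is replaced by a constant. The result is smooth between finitely many knots, although one experiment in [4] shows visible irregularity in $f$ itself.

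In probability theory, $f$ is called the Bernoulli convolution with parameter $q=2^{-R}$. It is either absolutely continuous or purely singular [6], and it is a spline when $1/R$ is an integer [7]. It is singular when $1/q$ is a Pisot number [8], but absolutely continuous for almost every $q\in(1/2,1)$ [9], and even outside a set of dimension zero [10]. Explicit bounded or continuous densities are given in [11], [12]. A recent preprint gives criteria for an $L^p$ density, $1\le p<\infty$, when $1/q$ is algebraic and not a Salem number [13]. All these results concern $f$ as a whole. As for its local shape, the plots in [14] suggest a nearly vertical slope everywhere when $q$ is below about $0.5437$.

The closest earlier work is on refinable functions. For integer dilations and shifts, [15] relates local to global Hölder continuity, and local smoothness to B-splines; see also [16]. In that setting the shifted copies of the function lie on a lattice, and boundedly many of them meet at a point. For non-integer dilations, refinable splines are studied in [17], and global $C^\infty$ smoothness is excluded in [18].

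The construction in [4] raises two questions that we have not found in the literature. Is the interval adjacent to $0$ special, or can $f$ be rebuilt from any sub-interval? Can $f$ be smoother in some places than in others, as its approximation is?

This paper answers both questions for every $0<R<1$. If $1/R$ is not an integer, any sub-interval will do, and the reconstruction preserves all the usual smoothness classes. Thus the law of pure type in [6] extends to smoothness, and the spline rates are its only exceptions.

Several ingredients are borrowed. Frequencies at which many phases are nearly integers go back to [8], and the use of algebraic conjugates goes back to [11]. We also use the Logvinenko-Sereda theorem [19], an observation of Boyd [20], and a Wiener lemma proved by the polynomial growth argument familiar from [21].

Section II recalls the code, and Section III states the main theorems. Section IV introduces a randomly modulated codeword distribution, whose support is found in Section V. Section VI derives the reconstruction. Section VII applies it to polynomial approximation and to high rates, and Section VIII lists open issues.

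## II. Binary Distributed Arithmetic Coding

### A. Encoding

Let $x_1,x_2,\dots$ be independent equiprobable bits. Put $q=2^{-R}$ and $\beta=1/q$. The symbols $0$ and $1$ act on the unit interval by
$$T_0u=qu,\qquad T_1u=qu+1-q .$$
The codeword of the sequence $x$ is
$$C_x=\sum_{j\ge1}a_jx_j,\qquad a_j=(1-q)q^{j-1}.$$

### B. Codeword Distribution

Let $f$ be the law of $C_x$. We regard it as a generalized function on $\mathbb R$, and identify it with its density when there is one. Its support is $[0,1]$ for $q\ge1/2$. It is a fixed point of the operator that is iterated numerically in [4]:
$$f=Sf,\qquad Sg=\frac{g\circ T_0^{-1}+g\circ T_1^{-1}}{2q}.\tag{1}$$
Write $e(x)=e^{2\pi ix}$ and $\hat g(\xi)=\int g(u)e(-\xi u)\,du$. Then
$$\widehat{S^ng}(\xi)=P_n(\xi)\,\hat g(q^n\xi),\qquad P_n(\xi)=\prod_{j\le n}\frac{1+e(-a_j\xi)}2.\tag{2}$$

### C. Discussion

Call a nonempty open interval $J\subset[0,1]$ a *window*. By (1), $f$ is a sum of $2^n$ small copies of itself, and for large $n$ one copy lies inside $J$. The copies are nonnegative, so $f\in L^p(J)$ implies $f\in L^p(\mathbb R)$.

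This argument says nothing about continuity or smoothness. On average, $(2q)^n$ copies overlap at a point, and their irregularities may cancel. The problem is to decide when they do.

## III. Problem Formulation

### A. Rates $1/k$

Let $R=1/k$ with $k\ge2$ an integer. Grouping the indices $j$ modulo $k$ shows that $f$ is a convolution of $k$ uniform densities. So $f$ is a polynomial of degree less than $k$ between finitely many knots, but it is not of class $C^k$ on $\mathbb R$. Here the cancellation between the knots is complete.

### B. All Other Rates

**Theorem 1.** *Let $0<R<1$, where $1/R$ is not an integer, and let $J$ be a window. There are $\chi\in C_c^\infty(J)$, an integer $n$, real numbers $t_i$, and smooth functions $c_i$ supported in $[-1,2]$ with*
$$\sum_i\|c_i\|_{C^r}<\infty\quad\text{for every }r,$$
*such that every generalized function $g$ supported in $[0,1]$ satisfies*
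$$g(u)=\sum_ic_i(u)\,(\chi S^ng)(q^nu+t_i).\tag{3}$$
*In particular,*
$$f(u)=\sum_ic_i(u)\,(\chi f)(q^nu+t_i).\tag{4}$$

By a *smoothness class* we mean a Banach space $\mathcal B$, continuously embedded in the generalized functions on $\mathbb R$, with three properties:

- translations are isometries of $\mathcal B$;
- dilations preserve $\mathcal B$;
- for some $r$ and $C$, we have $\|cg\|_{\mathcal B}\le C\|c\|_{C^r}\|g\|_{\mathcal B}$ for all $c\in C_c^\infty(\mathbb R)$.

Examples are the bounded continuous functions, the Hölder spaces $C^r$, the Sobolev spaces $W^{s,p}$, and the functions of bounded variation. We say that $f$ belongs to $\mathcal B$ *on* $J$ if $\chi f\in\mathcal B$ for all $\chi\in C_c^\infty(J)$.

**Theorem 2.** *Let $0<R<1$, where $1/R$ is not an integer. If $f$ belongs to a smoothness class $\mathcal B$ on one window, then $f\in\mathcal B$.*

*Proof.* The terms $(\chi f)(q^nu+t_i)$ are translates of one element of $\mathcal B$. Hence (4) converges absolutely in $\mathcal B$. ∎

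By Section III-A, both theorems fail at every excluded rate. The next three sections prove Theorem 1.

## IV. Modulated Codeword Distribution

In Sections IV and V we allow any $0<q<1$. For $q<1/2$, the support of $f$ is a Cantor set.

The idea is to multiply the law of $\sum_{j\le n}a_jx_j$ by a fast wave $e(-\xi u)$, normalize it to total mass one, and ask whether anything remains in the window. The result depends on $\xi$ only through the phases $a_j\xi \bmod 1$.

### A. Phases

Let $G$ be the compact group of sequences $\theta\in(\mathbb R/\mathbb Z)^{\mathbb N}$ that satisfy every finite integer linear relation satisfied by $(a_j)$. It is the dual of the discrete group $\sum_j\mathbb Za_j$. Let $\mathbb P$ be its Haar probability measure, under which each $\theta_j$ is uniform. Put $\theta(\xi)=(a_j\xi)_j\in G$.

For every continuous function $\Phi$ on $G$,
$$\frac1L\int_y^{y+L}\Phi(\theta(\xi))\,d\xi\longrightarrow\mathbb E\,\Phi\quad\text{as }L\to\infty,\text{ uniformly in }y.\tag{5}$$
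This is the Kronecker-Weyl theorem; it is immediate for characters, which span a dense subspace. The shift $\sigma\theta=(\theta_2,\theta_3,\dots)$ satisfies $\sigma\theta(\xi)=\theta(q\xi)$. So $\sigma$ maps $G$ onto $G$ and preserves $\mathbb P$.

### B. Cutoffs

A *cutoff* is a compactly supported function of Gevrey class $2$. We need only the following standard facts [22, Ch. 1]. Cutoffs are smooth, and they are preserved by products and affine changes of variable. They include nonnegative plateau functions and partitions of unity. Each cutoff $\chi$ satisfies
$$|\hat\chi(t)|\le Ce^{-c|t|^{1/2}}\tag{6}$$
for some $C,c>0$.

### C. Finite Blocks

Suppose that no $\theta_j$ with $j\le n$ equals $1/2$. Let $\nu_{n,\theta}$ be the convolution of the complex measures
$$\frac{\delta_0+e(-\theta_j)\delta_{a_j}}{1+e(-\theta_j)},\qquad j\le n .$$
It has total mass one and is supported in $[0,1]$. Its Fourier transform is $F_n(\theta,t)=\prod_{j\le n}\phi_j(\theta,t)$, where
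$$\phi_j(\theta,t)=\frac{1+e(-\theta_j-a_jt)}{1+e(-\theta_j)}=e(-a_jt/2)\big(\cos\pi a_jt-\tan\pi\theta_j\,\sin\pi a_jt\big).\tag{7}$$
For a cutoff $\chi$, define
$$Z_n^\chi(\theta)=\int\chi\,d\nu_{n,\theta}=\int\hat\chi(-t)F_n(\theta,t)\,dt .$$
We measure the size of the modulation by
$$W_n(\theta)=\sum_{j\le n}|a_j\tan\pi\theta_j|^{1/3}.$$

By (7), we have $|\phi_j(0,t)|\le1$ and
$$|\phi_j(\theta,t)-\phi_j(0,t)|\le\pi|t|\,|a_j\tan\pi\theta_j| .$$
Expanding the product and using $1+y\le\exp(3y^{1/3})$ gives
$$|F_n(\theta,t)-F_n(0,t)|\le e^{5W_n|t|^{1/3}}-1,\qquad |F_n(\theta,t)|\le e^{5W_n|t|^{1/3}}.\tag{8}$$
The same bounds hold for any sub-product, with the corresponding part of $W_n$.

Also $|\phi_j(\theta,t)-1|\le\pi|t|a_j(1+|\tan\pi\theta_j|)$. So for $k<n$, telescoping gives
$$|F_n-F_k|\le\pi|t|\,e^{5W_n|t|^{1/3}}\big(q^k+(W_n-W_k)^3\big).$$
By (6), it follows that
$$|Z_n^\chi-Z_k^\chi|\le C_{\chi,K}\big(q^k+(W_n-W_k)^3\big)\quad\text{whenever }W_n\le K.\tag{9}$$

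### D. Infinite Blocks

Put $W=\lim W_n$. Since $|\tan\pi x|^{1/3}$ is integrable, $\mathbb E\,W<\infty$. Whenever $W(\theta)<\infty$, the limits $F=\lim F_n$ and
$$Z^\chi(\theta)=\lim_nZ_n^\chi(\theta)=\int\hat\chi(-t)F(\theta,t)\,dt$$
exist. Note that $Z^\chi(0)=\int\chi\,df$. Separating the first symbol gives
$$\big(1+e(-\theta_1)\big)Z^\chi(\theta)=Z^{\chi\circ T_0}(\sigma\theta)+e(-\theta_1)Z^{\chi\circ T_1}(\sigma\theta).\tag{10}$$

Call $\chi$ *null* if $Z^\chi=0$ almost surely. Let $\Sigma_q$ be the set of points $u$ such that every neighborhood of $u$ contains the support of a non-null cutoff. It is a closed subset of $[0,1]$. By a partition of unity, every cutoff supported outside $\Sigma_q$ is null. Since $Z^\chi=1$ when $\chi=1$ on $[0,1]$, the set $\Sigma_q$ is nonempty.

## V. Support of the Modulated Distribution

**Proposition 3.** *If $0<q<1$ and $q^k\ne1/2$ for all integers $k\ge1$, then $\Sigma_q$ contains the support of $f$.*

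The proof is divided according to the arithmetic of $\beta=1/q$.

### A. $\beta>2$, or $\beta$ Is Not an Algebraic Integer

It suffices to show that $T_i\Sigma_q\subset\Sigma_q$ for $i=0,1$, because a nonempty closed set with this property contains every codeword. Let $u\in\Sigma_q$, and let $\psi$ be a non-null cutoff supported close to $u$. We show that $\chi=\psi\circ T_i^{-1}$ is non-null.

*1) $\beta>2$:* The intervals $T_0[0,1]$ and $T_1[0,1]$ are disjoint, so $\chi\circ T_{1-i}$ vanishes on $[0,1]$. The claim follows from (10).

*2) $\beta$ is not an algebraic integer:* In this case $a_1\notin\sum_{j\ge2}\mathbb Za_j$. Characters separate points of the quotient group, so $G$ contains an element $\kappa=(\kappa_1,0,0,\dots)$ with $\kappa_1\ne0$. If $\chi$ were null, then (10) at $\theta$ and at $\theta+\kappa$ would give two independent homogeneous linear equations. They force $Z^{\chi\circ T_0}(\sigma\theta)=Z^{\chi\circ T_1}(\sigma\theta)=0$ almost surely, so $\psi$ would be null.

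### B. Preparation for Algebraic Integers

From now on $\beta\in(1,2)$ is an algebraic integer, of degree $d\ge2$. Suppose that the proposition fails. Then there is a null cutoff $\chi\ge0$ that equals $1$ on a window $J$. The set
$$\Omega=\{\theta: W(\theta)<\infty,\ Z^\chi(\theta)=0\}$$
has probability one.

Let $V=\mathbb Q(\beta)\otimes_{\mathbb Q}\mathbb R\cong\mathbb R^d$, with a Euclidean norm. Let $\mathbf a_j\in V$ be the image of $a_j$, and let $Q$ be multiplication by $q$. The eigenvalues of $Q$ are the conjugates $q'$ of $q$. In a suitable complex eigenbasis, $\mathbf a_j$ has coordinates $(1-q')q'^{\,j-1}$. Let $v$ be the basis vector for $q$, and let $\ell\in V^*$ be the corresponding coordinate. Thus $\ell(v)=1$ and $\ell(\mathbf a_j)=a_j$.

For $\zeta\in V^*$, put $[\zeta]=(\zeta(\mathbf a_j))_j\in G$. Let $G_n=\{\kappa\in G:\kappa_1=\dots=\kappa_n=0\}$. For $n\ge d$, the quotient $G/G_n$ is the torus dual to the lattice $\sum_{j\le n}\mathbb Z\mathbf a_j$, and $\zeta\mapsto[\zeta]+G_n$ is its covering map. So for every set $\Omega'$ of probability one,
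$$\kappa+[\zeta]\in\Omega'\quad\text{for almost every }(\kappa,\zeta)\in G_n\times V^*.\tag{11}$$

### C. Some Conjugate of $\beta$ Has Smaller Modulus

Here $|\mathbf a_j|\ge c|q'|^j$ for some conjugate $q'$ with $|q'|>q$. We show that $W$ takes arbitrarily small values on $\Omega$.

Put $\omega(x)=|\tan\pi x|^{1/3}$, and let $N$ be a standard normal variable. The density of $y+sN$ modulo $1$ is at most $1+1/s$. Hence
$$\mathbb E\,\omega(y+sN)\le C(1+s^{-1/3})\quad\text{for all }y\in\mathbb R,\ s>0.$$
For $y=0$, this density tends to zero uniformly on $[1/4,3/4]$ as $s\to0$. So $\mathbb E\,\omega(sN)$ tends to zero as $s\to0$, and it is bounded over all $s>0$.

Take $\kappa$ uniform on $G_n$. Independently, take $\zeta$ centered Gaussian with covariance $\varepsilon^2I$. Then
$$\mathbb E\,W(\kappa+[\zeta])\le\sum_{j\ge1}a_j^{1/3}\,\mathbb E\,\omega(\varepsilon|\mathbf a_j|N)+C\sum_{j>n}\Big(q^{j/3}+\varepsilon^{-1/3}(q/|q'|)^{j/3}\Big).$$
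The first sum tends to zero with $\varepsilon$, by dominated convergence. For fixed $\varepsilon$, the second tends to zero as $n\to\infty$.

By (11), there is therefore a sequence in $\Omega$ along which $W\to0$. By (6) and (8), $Z^\chi$ tends along it to $\int\chi\,df>0$. This contradicts the definition of $\Omega$.

### D. All Other Conjugates of $\beta$ Have Larger Modulus

Here $\mathbf a_j/a_j\to v$. Let $\mu$ be the law of $\sum_jx_j\mathbf a_j$ on $V$, so that
$$\hat\mu(\zeta)=\prod_j\frac{1+e(-\zeta(\mathbf a_j))}2.$$
We first derive a differential equation for $\mu$, and then show that the support of $\mu$ forbids it.

*1) The differential equation:* The minimal polynomial of $\beta$ expresses $a_1$ as an integer combination of $a_2,\dots,a_{d+1}$. So $\sigma$ is an automorphism of $G$. For $\kappa\in G_d$, the sequence $\sigma^{-n}\kappa$ is $\kappa$ preceded by $n$ zeros. Also $\sigma[\zeta]=[\zeta\circ Q]$.

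Apply (11) to $\bigcap_{n\ge0}\sigma^n\Omega$. We obtain one $\kappa\in G_d$ such that, for almost every $\zeta$,
$$\theta^{(n)}:=\sigma^{-n}\kappa+[\zeta]\in\Omega\quad\text{for all }n\ge0 .$$
Fix such a $\zeta$. After discarding another null set, we may assume that $\zeta(v)\ne0$ and that no $\zeta(\mathbf a_j)$ lies in $\frac12+\mathbb Z$.

Let $\delta_j$ and $\delta_j'$ be the distances in $\mathbb R/\mathbb Z$ from $1/2$ to $\kappa_j$ and to $\theta_j^{(0)}$, respectively. Since $W(\theta^{(0)})<\infty$, we have $\sum_j(a_j/\delta_j')^{1/3}<\infty$. Hence
$$|\delta_j-\delta_j'|\le|\zeta(\mathbf a_j)|=O(a_j)=o(\delta_j').$$
It follows that $H=\{j:\kappa_j=1/2\}$ is finite and that $\sum_{j\notin H}(a_j/\delta_j)^{1/3}<\infty$. The number $h=|H|$ does not depend on $\zeta$.

Split the factors of $F(\theta^{(n)},t)$ into three groups, and let $n\to\infty$.

- The indices $j\le n$ contribute at most $W([\zeta])<\infty$ to $W(\theta^{(n)})$. Their product tends to $\hat\mu(\zeta+t\ell)/\hat\mu(\zeta)$.
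- For large $n$, we have $|\zeta(\mathbf a_{n+j})|\le Cq^na_j\le\delta_j/2$ for all $j\notin H$. So the indices $n+j$ with $j\notin H$ contribute $O(q^{n/3})$ to $W(\theta^{(n)})$. By (8), their product tends to $1$.
- For $j\in H$, we have $a_{n+j}\tan\pi\theta^{(n)}_{n+j}\to-1/(\pi\zeta(v))$. By (7), each of these $h$ factors tends to $1+t/\zeta(v)$.

In particular, $W(\theta^{(n)})$ is bounded. By (6), (8) and dominated convergence, the equations $Z^\chi(\theta^{(n)})=0$ give
$$\int\hat\chi(-t)\,\big((\zeta+t\ell)(v)\big)^h\,\hat\mu(\zeta+t\ell)\,dt=0 .$$
Up to a nonzero constant, the left side is the Fourier transform of $(\chi\circ\ell)\,\partial_v^h\mu$ at $\zeta$. It vanishes for almost every $\zeta$, so
$$\partial_v^h\mu=0\quad\text{on }\ell^{-1}(J).\tag{12}$$

*2) The support of $\mu$:* Let $\mathcal K$ be this support. It is compact, and $\ell(\mathcal K)=[0,1]$. Use the coordinates $V=\mathbb Rv\oplus\ker\ell$.

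By (12), $\mu$ has the form $\sum_{i<h}u^i\otimes\mu_i$ on $J\times\ker\ell$, where the $\mu_i$ are generalized functions on $\ker\ell$. Hence $\mathcal K\cap\ell^{-1}(J)=J\times Y$, where $Y$ is the union of their supports. The set $Y$ is nonempty and compact, and $\dim\ker\ell\ge1$, so $Y$ has a boundary point. Therefore $\partial\mathcal K$ contains a segment parallel to $v$.

Let $\Lambda=\mathbb Z[\beta]$, a lattice in $V$. For $j\le n$, the vector $Q^{-n}\mathbf a_j$ is the image of $(\beta-1)\beta^{n-j}$, so it lies in $\Lambda$. Thus $Q^{-n}\mathcal K$ is a finite union of translates of $\mathcal K$ by elements of $\Lambda$, and
$$Q^{-n}\partial\mathcal K\subset\partial\mathcal K+\Lambda .$$
So $\partial\mathcal K+\Lambda$ contains arbitrarily long segments parallel to $v$. Its image in the torus $V/\Lambda$ is compact, and therefore contains a whole line in direction $v$.

This line is dense in the torus. Indeed, the rational linear forms that vanish on $v$ form a proper $Q$-invariant rational subspace. That subspace is zero, because the characteristic polynomial of $Q$ is irreducible. Hence $\partial\mathcal K+\Lambda=V$. But $\partial\mathcal K$ is closed and nowhere dense, so this contradicts Baire's theorem.

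### E. Several Conjugates Have the Least Modulus

In the remaining case, no conjugate has modulus less than $\beta$, and exactly $m\ge2$ conjugates $\beta_1=\beta,\dots,\beta_m$ have modulus $\beta$.

*1) Passing to $q^m$:* The following observation is due to Boyd [20]. The product of the $\beta_j$ is real, so it equals $\pm\beta^m$. Apply a Galois automorphism that sends $\beta$ to $\beta_i$. The image of the product still has modulus $\beta^m$, so by minimality the automorphism permutes the $\beta_j$. Hence $\beta_i^m=\beta^m$.

It follows that $[\mathbb Q(\beta):\mathbb Q(\beta^m)]=m$, and that all other conjugates of $\beta^m$ have larger modulus. By hypothesis $\beta^m\ne2$. This is where the spline rates are excluded. The proposition therefore holds for $q^m$, by Section V-A or V-D.

*2) Returning to $q$:* The numbers $1,q,\dots,q^{m-1}$ are linearly independent over $\mathbb Q(q^m)$. So the integer relations among the $a_j$ split according to $j\bmod m$. Consequently, the $m$ corresponding subsequences of $\theta$ are independent, and each is uniform on the phase group for $q^m$.

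For $1\le i\le m$, let $\Psi_i(t)=\prod_{j\equiv i}\phi_j(\theta,t)$. This is the function $F$ for the parameter $q^m$ and the $i$-th subsequence, evaluated at $b_it$, where $b_i=a_i/(1-q^m)$.

Write a point of $J$ as $\sum_ib_iu_i$, where the $u_i$ are codewords for $q^m$. Since $u_i\in\Sigma_{q^m}$, there are cutoffs $\chi_i$, supported arbitrarily close to $b_iu_i$, such that
$$Y_i=\int\hat\chi_i(-t)\Psi_i(t)\,dt$$
is nonzero with positive probability. By independence, $\prod_iY_i$ is nonzero with positive probability. Take the supports so small that
$$\chi(z_1+\dots+z_m)\prod_i\chi_i(z_i)=\prod_i\chi_i(z_i).$$
The Fourier transform of this identity is
$$\int\hat\chi(-t)\prod_i\hat\chi_i(t-y_i)\,dt=\prod_i\hat\chi_i(-y_i).\tag{13}$$

For $s\in\mathbb R^m$, define $\kappa(s)\in G$ by $\kappa(s)_j=s_ia_j$ for $j\equiv i$. For almost every $(\theta,s)$, both $\theta$ and $\theta+\kappa(s)$ lie in $\Omega$. By (7),
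$$F(\theta+\kappa(s),t)\prod_i\Psi_i(s_i)=\prod_i\Psi_i(t+s_i).$$
Hence $\int\hat\chi(-t)\prod_i\Psi_i(t+s_i)\,dt=0$ for almost every $(\theta,s)$.

Multiply this equation by $\prod_i\hat\chi_i(-s_i)$, integrate over $s$, and substitute $y_i=t+s_i$. The integrals converge absolutely by (6) and (8). By (13), we obtain $\prod_iY_i=0$ almost surely. This contradiction completes the proof of Proposition 3. ∎

## VI. Reconstruction from a Window

We return to the hypotheses of Theorem 1. By Proposition 3, there is a non-null cutoff $\chi$ supported in $J$. We fix it and drop it from the notation $Z^\chi$.

### A. Selection of Frequencies

Choose $\delta>0$ with $\mathbb P(|Z|>2\delta)>3\delta$. In this subsection and the next, functions on $G$ are evaluated at $\theta(\beta^n\eta)$, where $\eta\in\mathbb R$.

For $j\le n$, we have $a_j\beta^n\ge\beta-1$. So the integral of $|\tan(\pi a_j\beta^n\eta)|^{1/3}$ over any unit interval is bounded by a constant depending only on $q$. Thus
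$$\int_y^{y+1}(W_n-W_k)\,d\eta\le Cq^{k/3}\qquad(0\le k<n,\ y\in\mathbb R).$$
Put $K=C/\delta$. By Markov's inequality, the two bounds
$$W_n\le K,\qquad W_n-W_k\le Kq^{k/3}\tag{14}$$
hold in each unit interval outside a set of measure at most $2\delta$.

Fix $k$ so large that (9) and (14) imply $|Z_n-Z_k|\le\delta$, and that the open set $\{W_k<\infty,\ |Z_k|>2\delta\}$ has probability greater than $3\delta$. By (5), for all large $n$ this open set is visited on a subset of measure greater than $3\delta$ of every unit interval. So for all large $n$, the set
$$E_n=\{\eta: W_n\le K,\ |Z_n|\ge\delta\}$$
satisfies
$$|E_n\cap[y,y+1]|\ge\delta\quad\text{for every }y.\tag{15}$$

### B. A Lower Bound

We use the Logvinenko-Sereda theorem [19] in the following form. For each $\delta>0$ there is $c_\delta>0$ such that
$$\|\hat g\|_{L^2(E)}\ge c_\delta\|g\|_2$$
whenever $g\in L^2$ is supported in $[-1,2]$ and the measurable set $E$ meets every unit interval in measure at least $\delta$.

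Let $g$ be such a function, and let $\eta\in E_n$. By (2) and (7),
$$\widehat{\chi S^ng}(\beta^n\eta)=P_n(\beta^n\eta)\int\hat\chi(-t)\,F_n(\theta(\beta^n\eta),t)\,\hat g(\eta+q^nt)\,dt .$$
Write the integral as $Z_n\,\hat g(\eta)+\Delta(\eta)$. Plancherel's theorem gives $\|\hat g(\cdot+s)-\hat g\|_2\le4\pi|s|\,\|g\|_2$. So by (8) and Minkowski's inequality,
$$\|\Delta\|_{L^2(E_n)}\le4\pi q^n\|g\|_2\int|t\,\hat\chi(t)|\,e^{5K|t|^{1/3}}\,dt .$$
The last integral is finite by (6), and it does not depend on $n$.

Fix $n$ so large that (15) holds and this bound is at most $\frac12\delta c_\delta\|g\|_2$. Then $\|Z_n\hat g+\Delta\|_{L^2(E_n)}\ge\frac12\delta c_\delta\|g\|_2$. On $E_n$ we also have
$$|P_n(\beta^n\eta)|=\prod_{j\le n}|\cos\pi\theta_j|\ge\prod_{j\le n}(1+K^3/a_j)^{-1}>0 .$$
Therefore there is $c>0$ such that
$$\|\chi S^ng\|_2\ge c\|g\|_2\quad\text{for all }g\in L^2\text{ supported in }[-1,2].\tag{16}$$

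### C. Inversion

Let $\mathcal A$ be the algebra of finite sums
$$Ug(u)=\sum_sb_s(u)\,g(u+s),$$
where the real shifts $s$ are distinct and each $b_s$ is smooth and bounded, with all derivatives bounded. It is closed under adjoints. Let $\|U\|$ be the operator norm on $L^2(\mathbb R)$, and put $\|U\|_{(r)}=\sum_s\|b_s\|_{C^r}$ for integers $r\ge0$.

Testing $U$ on indicators of very short intervals shows that
$$\|b_s\|_\infty\le\|U\|\quad\text{for every }s.\tag{17}$$
Differentiating all coefficients defines an operator $U'\in\mathcal A$, and $(U_1U_2)'=U_1'U_2+U_1U_2'$.

The operator
$$Ag(u)=(\chi S^ng)(q^nu)=(2q)^{-n}\chi(q^nu)\sum_{x\in\{0,1\}^n}g\Big(u-\beta^n\sum_{j\le n}a_jx_j\Big)$$
belongs to $\mathcal A$. Take $\rho\in C_c^\infty(-1,2)$ with $0\le\rho\le1$ and $\rho=1$ near $[0,1]$. Put
$$M=\rho A^*A\rho+1-\rho^2\in\mathcal A .$$
By (16), the self-adjoint operator $M$ is bounded below by a positive constant. So for small $\varepsilon>0$, the operator $B=1-\varepsilon M$ satisfies $\|B\|\le\alpha$ for some $\alpha\in(0,1)$.

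Suppose that $B$ has $D$ shifts. Since shifts commute, $B^k$ has at most $(k+1)^D$ shifts. By the Leibniz rule, the $r$-th derivative of $B^k$ has operator norm at most $C_rk^r\alpha^{k-r}$ for $k\ge r$. Applying (17) to these derivatives gives
$$\|B^k\|_{(r)}\le C_r'(k+1)^{D+r}\alpha^k.\tag{18}$$

Now let $g$ be a generalized function supported in $[0,1]$. It lies in some Sobolev space $H^{-r}$, and (18) shows that $B^kg\to0$ in that space. Since $Mg=\rho A^*Ag$, telescoping and multiplying by $\rho$ give
$$g=\sum_{k\ge0}\big(\varepsilon\rho B^k\rho A^*\big)Ag .$$
The operators in parentheses lie in $\mathcal A$, and their coefficients are supported in $[-1,2]$. By (18), their norms $\|\cdot\|_{(r)}$ are summable for every $r$. Listing all their terms gives (3). Theorem 1 is proved. ∎

## VII. Consequences for the Shape of $f$

### A. Polynomial Approximation

Put $\lambda=1/R-1$. As observed in [4], (1) gives $f(u)=\Theta(u)u^\lambda$ on $(0,(1-q)/q)$, with $\Theta(qu)=\Theta(u)$.

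**Corollary 4.** *Let $0<R<1$, where $1/R$ is not an integer.*

*(a) If $r>\lambda$, then $f$ is of class $C^r$ on no window. In particular, $\Theta$ is constant on no interval, and the polynomial approximation of [4] is exact on no window.*

*(b) Let $r>0$ be a non-integer. If polynomials of degree $N$ approximate $f$ uniformly with error $O(N^{-r})$ on one window, then this order of approximation is also attained on $[0,1]$.*

*Proof.* If $f$ is of class $C^r$ on a window, then $f\in C^r(\mathbb R)$ by Theorem 2. Since $f$ vanishes for $u<0$, it is $O(u^r)$ near $0$. So $[0,q^n]$ has probability $O(q^{n(r+1)})$. This probability is at least $2^{-n}=q^{n(\lambda+1)}$, which proves (a).

For (b), Bernstein's inverse theorem [23] says that this order of approximation implies $C^r$ smoothness on compact subsets of the window. Theorem 2 gives $f\in C^r(\mathbb R)$. Jackson's theorem [23] then gives the error $O(N^{-r})$ on $[0,1]$. ∎

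### B. High Rates

For $1/2<R<1$ we have $\lambda<1$. By Corollary 4(a), $f$ is then Lipschitz on no window, and so it is convex or concave on no window. More is true in the range singled out in [14].

**Corollary 5.** *Let $q>1/2$ satisfy $q+q^2+q^3<1$, as it does for $0.88\le R<1$. Then $f$ has bounded variation on no window. In particular, it is monotone on no window.*

*Proof.* By Theorem 2, it suffices to show that $f$ does not have bounded variation on $\mathbb R$. Suppose that it does. We use a classical family of points with unique expansions (see [14]).

Call a binary sequence *admissible* if it contains neither $000$ nor $111$. Splitting it into blocks of three gives $C_x\le(1+q)/(1+q+q^2)$. So if $x$ is admissible and $x_1=0$, then
$$C_x\le\frac{q(1+q)}{1+q+q^2}<1-q .$$
If $x_1=1$, then $C_x>q$ with the same margin, by symmetry. Choose $\varepsilon>0$ smaller than both this margin and $q-\frac12$. Within distance $\varepsilon$ of $C_x$, equation (1) reduces to
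$$f=(2q)^{-1}f\circ T_{x_1}^{-1}.\tag{19}$$

There are at least $c\tau^n$ admissible words of length $n$, where $\tau=(1+\sqrt5)/2$. Continue each by an alternating tail that begins with the opposite of its last symbol. The tail has codeword $q/(1+q)$ or $1/(1+q)$. By symmetry, $f$ has the same variation $w$ within distance $\varepsilon$ of these two points.

We have $w>0$. Otherwise $f$ would equal the same constant near both points, and (19) would force that constant to be zero. This is impossible, because $f$ has support $[0,1]$.

Applying (19) $n$ times shows that $f$ has variation $w(2q)^{-n}$ within distance $\varepsilon q^n$ of each of the codewords just constructed. These neighborhoods are disjoint, because the codewords are at least $(2q-1)q^{n-1}$ apart. So the total variation is at least $cw(\tau/2q)^n$. Since $2q<1.09$, this tends to infinity. ∎

## VIII. Conclusion

For equiprobable binary sources, DAC codeword distribution obeys a dichotomy. At rates $1/k$ it is a spline. At every other rate in $(0,1)$ it can be reconstructed from any window, and it belongs to the same smoothness classes on every window as on the whole line. The theorems do not determine which classes these are at a given rate.

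Several issues remain open. Firstly, the proof gives no explicit bound on the number $n$ of iterations in Theorem 1. How does it depend on the window and on the rate? Secondly, is $f$ monotone on no window for every $1/2<R<1$? By Theorem 2, it would suffice to show that its total variation is infinite. Finally, non-equiprobable sources give two different contraction ratios, so the product formula (2) is lost. We do not know whether Theorem 2 holds for them.
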